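\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\Os}{O^{*}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Gauge and Gradient: Provable Tensor Train Estimation\\
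from Polynomially Many Random Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor train of order $d$, dimension $n$ and rank $r$ computes a product of
$d$ input-dependent matrices. It has at most $dnr^2$ parameters, yet the
recovery guarantees known to us either let the learner choose the inputs or have
a cost exponential in $d$. This paper shows that random Gaussian examples
suffice. If every core is onto with condition number at most $\kappa$, then from
$\mathrm{poly}(n,d,\kappa)$ examples, and after a polynomial-time
initialization, $O(\log\log(1/\varepsilon))$ preconditioned gradient steps
recover the tensor to relative Frobenius error $\varepsilon$. In particular,
tensor trains with $r\le\sqrt n$ are learnable in smoothed polynomial time. The
algorithm builds on the principle behind scaled gradient descent for Tucker
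tensors: precondition each update, and measure errors modulo the invertible
transforms that preserve the tensor. Here these transforms also act on the
inputs. They yield estimating equations that remain valid when earlier cores are
inexact, so errors do not compound along the train. Without the assumption on
the cores, statistical query algorithms need exponential resources already at
rank two.
\end{abstract}

\tableofcontents

\section{Introduction}

Tensor trains \cite{Ose11}, also called matrix product states \cite{PVWC07},
represent a tensor with $n^d$ entries by a number of parameters that is linear
in $d$. They are used in high-dimensional regression, sequence modeling and
quantum physics, where the order $d$ is large. A guarantee for estimating them
should therefore be polynomial in $d$ as well.

\subsection{Tensor train estimation}

A tensor train of rank $r$ is given by a list $F=(\cA_1,\dots,\cA_d)$ of
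\emph{cores}. These are linear maps $\cA_k:\R^n\to\R^{r_{k-1}\times r_k}$, where
$r_0=r_d=1$ and $r_1=\dots=r_{d-1}=r$. The list defines a function $f_F$ and a
tensor $\cX(F)$ through
\[
f_F(x)=\cA_1(x_1)\cA_2(x_2)\cdots\cA_d(x_d)
=\langle \cX(F),\,x_1\otimes\dots\otimes x_d\rangle .
\]
We wish to recover an unknown tensor train $\cX_\star$ from independent examples
\begin{equation}\label{eq:model}
x=(x_1,\dots,x_d)\sim\mathcal N(0,I_{nd}),\qquad
y=f_\star(x):=\langle\cX_\star,\,x_1\otimes\dots\otimes x_d\rangle .
\end{equation}

\paragraph{Motivating examples.} The model has two standard readings.
\begin{itemize}
\item \emph{Tensor regression with rank-one measurements.} A dense measurement
tensor has $n^d$ entries and cannot be stored for large $d$. The measurement in
\eqref{eq:model} takes $nd$ numbers.
\item \emph{Learning a deep recurrent network from its final output.} The
recursion $\ell_k=\cA_k(x_k)^\top\ell_{k-1}$ is a linear second-order recurrent
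network \cite{RLP19} with time-varying weights. The learner sees the input
sequence and $y=\ell_d$, and none of the hidden states.
\end{itemize}

\subsection{A least-squares approach?}

For tensors of small order, a successful recipe is to initialize by a spectral
method and then run preconditioned gradient descent on the squared loss
\cite{TMP+22}. Three things go wrong when $d$ is large.

First, the empirical loss does not resemble its expectation. For a rank-one
tensor of unit norm, $y$ is a product of $d$ standard Gaussians. Although
$\E y^2=1$, we have $|y|\le e^{-d/2}$ outside an event of exponentially small
probability. No restricted isometry property can hold with polynomially many
examples.

Second, the spectral method works with unfoldings of size $n\times n^{d-1}$. One
cannot shrink them by averaging out modes, because $y$ has conditional mean zero
given any $d-1$ of the inputs.

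Third, one might estimate the cores one after another, each from its
predecessors. If every step multiplies the error even by two, the final error is
exponential in $d$. This leaves the following question.
\begin{quote}
\emph{Can tensor trains be recovered from random examples with sample size and
running time polynomial in the order?}
\end{quote}
We show that they can whenever the cores are nondegenerate. This includes
generic trains with $r\le\sqrt n$.

\subsection{A new algorithm: a scaled sweep}

The algorithm sweeps once from left to right. For each core it computes a
spectral estimate and corrects it by two scaled steps, each of which multiplies
a statistic by the inverse of a Gram matrix. It then refines all cores together.
Three properties make this work.
\begin{itemize}
\item \emph{Polynomial variance.} The sweep uses the labels only through
$\log|y|$, which is a sum of $d$ moderate terms. The low-order moments of
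$\log|y|$ determine the cores.
\item \emph{Invariance to reparameterization.} The first correction determines a
core up to invertible transforms on its two sides. The second aligns it with the
previous core. The symmetry that it uses is unaffected by the left transform of
that core, so the previous alignment error has no first-order effect.
\item \emph{Fast refinement.} After each example is rescaled by its predicted
label, the joint iteration converges quadratically on one fixed sample. The
number of iterations does not depend on the order or on the condition number.
\end{itemize}

\paragraph{Theoretical guarantees.} Theorem~\ref{thm:main} gives recovery to any
accuracy from $\mathrm{poly}(n,d,\kappa)$ examples, where $\kappa$ bounds the
condition numbers of the individual cores. Corollary~\ref{cor:smooth} covers
arbitrary cores after a small random perturbation. Theorem~\ref{thm:sq} shows
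that statistical query algorithms cannot do without some nondegeneracy
assumption. Table~\ref{tab} compares these results with earlier ones. The degree
of our polynomial is a large absolute constant, which we have not optimized.

\begin{table}[t]
\centering
\begin{tabular}{l||l|l}
\hline
Approach & Data & Cost in the order $d$\\
\hline\hline
Query learning \cite{BBB+00,KS06,KNST17} & chosen inputs & polynomial\\
Tensor train sensing \cite{RSS17,QWZ24} & dense random tensors
 & $n^d$ per measurement\\
Tensor train completion \cite{CLX22} & random entries & $n^{d/2}$ samples\\
Linear regression & model \eqref{eq:model} & $n^d$ samples\\
Low-rank polynomials \cite{CM20} & model \eqref{eq:model}
 & at least exponential\\
This paper (onto cores) & model \eqref{eq:model} & polynomial\\
\hline
\end{tabular}
\caption{Dependence of proved guarantees on the order. The rows differ in their
data and in their assumptions on the tensor.}\label{tab}
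\end{table}

\subsection{Additional related works}

\paragraph{Comparison with \cite{TMP+22}.} Tong, Ma, Prater-Bennette, Tripp and
Chi precondition each Tucker factor by the Gram matrix of the remaining factors.
Their iteration is equivariant under invertible transforms, and they analyze it
in a distance taken modulo these transforms. We borrow this principle, together
with the plan of a spectral start followed by scaled updates. In their work the
principle removes the condition number from the convergence rate. Here it
removes the order from the exponent of the sample size. The updates themselves
are different, and our last stage inverts the full Gram matrix rather than its
diagonal blocks.

\paragraph{Learning tensor trains.} Chosen queries allow polynomial-time
learning \cite{BBB+00,KS06} and underlie cross approximation \cite{OT10}. The
closest result in spirit is that of Kayal, Nair, Saha and Tavenas \cite{KNST17}.
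They reconstruct full-rank algebraic branching programs from black-box access,
using the Lie algebra of iterated matrix multiplication. We use the same
symmetries but reach them through random examples. The spectral method of
\cite{RLP19} assumes time-invariant weights and labeled sequences of several
lengths. Matrix product states can be learned efficiently from copies of a
quantum state \cite{CPF+10,CC26}, which is a different form of access. Natural
gradient methods for tensor networks are developed in \cite{KUUW26}, and
worst-case hardness of tree tensor networks for gradient methods is shown in
\cite{FWBH26}.

\paragraph{Other ingredients.} Transforming the label before taking Hermite
moments is standard for multi-index models \cite{CM20,DLB25}, where the degree
and the number of relevant directions are treated as constants. Equations that
are insensitive to a nuisance estimate are familiar from semiparametric
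statistics \cite{CCD+18}. Our alignment equation comes from the symmetry that
keeps layers balanced under gradient flow \cite{DHL18}. The refinement is a
Gauss--Newton method with a pseudoinverse \cite{Ben66}; see \cite{LZ23} for
Tucker tensors. Its analysis tests bilinear maps on pairs of matrices with zero
product, an idea from \cite{BGS09}. The lower bound adapts the Fourier argument
of \cite{BFJ+94}.

\subsection{A primer on tensor trains and notation}

Given $F$ and $x$, write $A_k=\cA_k(x_k)$. The left and right \emph{states} and
their directions are
\[
\ell_k=(A_1\cdots A_k)^\top,\quad \rho_k=A_k\cdots A_d,\quad
a_k=\ell_k/\|\ell_k\|,\quad b_k=\rho_k/\|\rho_k\|,
\]
with $\ell_0=\rho_{d+1}=1$. For matrices $P,Q$, the core $P\cA Q$ is
$x\mapsto P\cA(x)Q$. A \emph{gauge transform} replaces each $\cA_k$ by
$G_{k-1}^{-1}\cA_kG_k$, with the $G_k$ invertible and $G_0=1$. It multiplies
$f_F$ by the scalar $G_d$. We call $F$ a \emph{representation} if $f_\star$ is a
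nonzero multiple of $f_F$.

Adjoints and pseudoinverses are written $\cA^*$ and $\cA^\dagger$. The norm
$\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\fro$ is the
Euclidean norm of all entries of an array or a list. The singular values of a
core are those of its $r_{k-1}r_k\times n$ matrix, and $\cond$ is the ratio of
the largest to the smallest. The Hermite tensors are $H_2(x)=xx^\top-I$ and the
symmetric tensor $H_4(x)$ with
$\langle H_4(x),\theta^{\otimes4}\rangle
=\langle\theta,x\rangle^4-6\langle\theta,x\rangle^2+3$ for unit $\theta$. For a
vector field $v$, put $\partial^*v=\langle x,v\rangle-\operatorname{div}v$.

We write $\Os(t)$ for a quantity of norm at most $(nd\kappa)^Ct$. The exponent
$C$ is an absolute constant. In particular, it never depends on the position $k$
in the train, on the iteration number, or on the constant $C_0$ in
\eqref{eq:params} below.

\section{Main Results}

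\subsection{Models and assumptions}

Throughout, $d\ge3$, $r\ge2$ and $n\ge r^2$.

\begin{definition}[Conditioning]\label{def:kappa}
The tensor $\cX_\star$ is \emph{$\kappa$-conditioned} if it has a representation
$(\cA_{\star,1},\dots,\cA_{\star,d})$ in which every core is onto and has all its
singular values in $[1,\kappa]$.
\end{definition}

This is a quantitative form of one-site injectivity for matrix product states
\cite{PVWC07}. It constrains each core separately, and it leaves the scale of
$\cX_\star$ free. The learner knows $r$ and $\kappa$. We work in real
arithmetic, with logarithms and eigendecompositions as primitives.

\subsection{The scaled sweep for tensor train regression}

For a sufficiently large absolute constant $C_0$, set
\begin{equation}\label{eq:params}
\Lambda=(nd\kappa)^{C_0},\qquad \zeta=\Lambda^{-8},\qquad
m_0=\lceil\Lambda^{17}\rceil .
\end{equation}
The symbol $\Eh$ denotes an average over a fresh batch of $m_0$ examples. To
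remove the unknown scale, each example is paired with an independent label $y'$,
and we use $L=\log|y|-\log|y'|$. We write $\widehat a_j$ for the left direction
computed from the estimates $\hA_1,\dots,\hA_j$, with $\widehat a_0=1$.

\paragraph{Preparation: the shape loss.} Let $\mu$ be the symmetric bilinear map
on $\R^{r\times r_k}$ for which $\mu(X,X)$ lists the $2\times2$ minors of $X$.
Let $\fN$ be the span of the maps $X\mapsto PXQ$ with $P$ and $Q$ traceless.
Among linear maps on $\R^{r\times r_k}$, its orthogonal complement consists of
the infinitesimal gauge transforms $X\mapsto PX+XQ$. Note that $\fN=\{0\}$ when
$r_k=1$. Given a linear map $\Xi:\R^{r\times r_k}\to\R^n$ and $\cE\in\fN$,
define a symmetric tensor $\mathcal Q(\cE)$ by
\begin{equation}\label{eq:quartic}
\langle\mathcal Q(\cE),w^{\otimes4}\rangle
=\|\mu(W,W)-2\mu(W,\cE^*W)\|^2,\qquad W=\Xi^*w .
\end{equation}
The shape loss is the quadratic function
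$\widehat\Phi(\cE)=-\frac12\langle\mathcal Q(\cE),\Eh[LH_4(x_k)]\rangle$ on
$\fN$.

\paragraph{Preparation: the alignment equation.} For $p\in\R^r$ and traceless
$D,S\in\R^{r\times r}$, let
\[
K_S(p)=(\|p\|^2I-pp^\top)S^\top pp^\top,\qquad
h_p(D,S)=p^\top D(\|p\|^2I-pp^\top)S^\top p .
\]
These satisfy
\begin{equation}\label{eq:K}
p^\top K_S(p)=0,\qquad p^\top DK_S(p)=h_p(D,S)\,p^\top .
\end{equation}
Suppose that $\hA_1,\dots,\hA_{k-1}$ and a candidate $\tA$ for core $k$ are
given. Put $\widehat p=\hA_{k-1}(x_{k-1})^\top\widehat a_{k-2}$ and
$K=K_S(\widehat p)$. Define a vector field on the blocks $(x_{k-1},x_k)$ by
\begin{equation}\label{eq:field}
v_S=\Big(\hA_{k-1}^\dagger\big(\hA_{k-1}(x_{k-1})K\big),\;
-\tA^\dagger\big(K\tA(x_k)\big)\Big).
\end{equation}
It is polynomial in these two blocks, so $\partial^*v_S$ can be computed
explicitly. The alignment equation is the following linear system for a
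traceless matrix $\widehat D$:
\begin{equation}\label{eq:align}
\Eh\big[h_{\widehat p}(\widehat D,S)\big]=\Eh\big[L\,\partial^*v_S\big]
\qquad\text{for all traceless }S .
\end{equation}

\paragraph{Algorithm description.} Algorithm~\ref{alg} gives the procedure. Its
last stage discards the examples on which the product is too sensitive to the
cores. Sensitivity is measured by
\begin{equation}\label{eq:Gamma}
\Gamma_F(x)=\max_{1\le i\le j\le d}
\frac{\|\ell_{i-1}\|\,\|x_i\|\,\|A_{i+1}\cdots A_j\|}{\|\ell_j\|},
\end{equation}
where an empty product is the identity.

\begin{algorithm}[t]
\caption{Scaled sweep for tensor train regression}\label{alg}
\textbf{Input parameters:} rank $r$, conditioning bound $\kappa$.

\textbf{Sweep:} for $k=1,\dots,d$ do
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item \emph{Subspace.} Let $V_k$ hold the top $r_{k-1}r_k$ eigenvectors of
$\Eh[LH_2(x_k)]$. If $k=1$, set $\hA_1(x_1)=x_1^\top V_1$ and skip (b)--(d).
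\item \emph{Spectral estimate.} Let $Z_1,\dots,Z_{r_k}\in\R^{rr_k\times r}$ be
orthonormal bottom eigenvectors of the quadratic form
\[
\widehat q(Z)=\Eh\Big[L\,\tr\big((I-\widehat a_{k-1}\widehat a_{k-1}^\top)
Z^\top V_k^\top H_2(x_k)V_kZ\big)\Big].
\]
Define the linear map $\Xi$ by $\Xi(e_ie_j^\top)=V_kZ_je_i$.
\item \emph{Shape step.} Set
$\widehat\cE=-(\nabla^2\widehat\Phi)^{-1}\nabla\widehat\Phi(0)\in\fN$ and
$\tA=(\Xi(\cI-\widehat\cE))^\dagger$.
\item \emph{Alignment step.} Solve \eqref{eq:align} and set
$\hA_k=(I-\widehat D)\tA$.
\end{enumerate}

\textbf{Scale:} let $F_0=(\hA_1,\dots,\hA_d)$. From one fresh example, set
$\widehat c=y/f_{F_0}(x)$.

\textbf{Scaled gradient updates:} draw one last batch $(x^s,y^s)_{s\le m_0}$ and
put
\[
\cR(F)_s=\frac{\mathbf 1\{\Gamma_{F_0}(x^s)\le\Lambda\}}{\sqrt{m_0}}\cdot
\frac{f_F(x^s)-y^s/\widehat c}{f_{F_0}(x^s)},\qquad
\mathcal L(F)=\tfrac12\|\cR(F)\|^2 .
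\]
For $t=0,1,\dots$, let $J_t$ be the Jacobian of $\cR$ at $F_t$, and set
\[
F_{t+1}=F_t-(J_t^\top J_t)^\dagger\nabla\mathcal L(F_t).
\]
The estimate at time $t$ is $\cX_t=\widehat c\,\cX(F_t)$, kept in factored form.
\end{algorithm}

\paragraph{Theoretical guarantees.} Our main result is the following.

\begin{theorem}[Tensor train regression]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every
$\kappa$-conditioned $\cX_\star$. Algorithm~\ref{alg} uses at most
$(nd\kappa)^C$ examples from \eqref{eq:model}. Its initialization and each of
its updates take at most $(nd\kappa)^C$ operations. With probability at least
$1-(nd)^{-10}$,
\[
\|\cX_t-\cX_\star\|_\fro\le2^{-2^t}\|\cX_\star\|_\fro
\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The sample size does not depend on the target accuracy, and the exponent $C$
does not depend on $r$ or $d$. A small perturbation is enough to meet the
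assumption.

\begin{corollary}[Smoothed tensor trains]\label{cor:smooth}
Start from arbitrary cores of operator norm at most one, and add independent
$\mathcal N(0,\sigma^2)$ noise to all their entries, where $0<\sigma\le1$. With
probability at least $1-2(nd)^{-10}$, the resulting train is recovered as in
Theorem~\ref{thm:main}, with $\mathrm{poly}(n,d,1/\sigma)$ in place of
$(nd\kappa)^C$.
\end{corollary}

\subsection{A lower bound for degenerate cores}

A statistical query of tolerance $\tau$ is a function $q(x,y)\in[-1,1]$. It may
be answered by any number within $\tau$ of $\E q(x,y)$.

\begin{theorem}[Degenerate cores]\label{thm:sq}
Consider an algorithm that makes at most $N$ statistical queries of tolerance
$\tau$ to \eqref{eq:model}. Suppose that for every tensor train of rank two it
reaches relative Frobenius error $1/2$ with probability at least $2/3$. Then
$N/\tau^2\ge2^d/3$.
\end{theorem}

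\section{Analysis}

This section states the main lemmas and derives Theorem~\ref{thm:main} from
them. The analysis rests on two invariances. The first is that a gauge transform
can be carried out on the inputs. Let $F$ be a representation with onto cores.
For any matrix $K$, which may depend on $x$,
\begin{equation}\label{eq:sym}
v=\big(\cA_{k-1}^\dagger(A_{k-1}K),\,-\cA_k^\dagger(KA_k)\big)
\quad\Longrightarrow\quad\langle v,\nabla f_\star\rangle=0,
\end{equation}
because $(A_{k-1}K)A_k-A_{k-1}(KA_k)=0$. The second is that the first component
of $v$ does not see the left gauge of its core. If $\cA$ is onto and $T$ is
invertible, then
\begin{equation}\label{eq:equiv}
(T\cA)^\dagger\big(T\cA(x)K\big)=\cA^\dagger\big(\cA(x)K\big),\qquad
(T\cA)^\dagger\big(KT\cA(x)\big)=\cA^\dagger\big(T^{-1}KT\cA(x)\big).
\end{equation}

\paragraph{A distance modulo the gauge.} In view of \eqref{eq:equiv}, we track
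each core both in the plain norm and in the distance
\[
\dist(\hA,\cA)=\min_{\|T-I\|\le1/2}\|\hA-T\cA\|_\fro .
\]
We say that the sweep is \emph{accurate up to $k$} if there are invertible
$G_1,\dots,G_k$ such that, for every $j\le k$, the core
$\cA_j^\circ=G_{j-1}^{-1}\cA_{\star,j}G_j$ satisfies
\begin{enumerate}[label=(H\arabic*),itemsep=1pt]
\item $\cond(G_j)\le3\kappa$, and the singular values of $\cA_j^\circ$ lie in
$[1/(2\kappa),12\sqrt r\kappa^2]$;
\item $\dist(\hA_j,\cA_j^\circ)\le\Lambda\zeta$;
\item $\|\hA_j-\cA_j^\circ\|_\fro\le\Lambda^2\zeta$.
\end{enumerate}
The bound (H2) for a new core will depend on earlier errors only to second
order. The bound (H3) will depend to first order only on (H2). Thus no error
feeds back into itself at first order.

\subsection{A warm-up case: one input at a time}

If $y=\prod_k\langle u_k,x_k\rangle$ with unit vectors $u_k$, then $\log|y|$ is
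a sum of $d$ single-index functions. Its second Hermite moment in $x_k$ is
$u_ku_k^\top$. At higher rank the same holds conditionally on the other inputs,
with $u_k$ replaced by the unit vector
\begin{equation}\label{eq:w}
w_k=\omega\,\cA_k^*(a_{k-1}b_{k+1}^\top),\qquad
\omega=\|\cA_k^*(a_{k-1}b_{k+1}^\top)\|^{-1}.
\end{equation}
This is the direction of $\nabla_{x_k}f_\star$, so up to sign it does not depend
on the representation. It is always the image of a rank-one matrix, which is
what the shape step exploits.

\begin{lemma}[Moments of the logarithm]\label{lem:mom}
We have $\E L^4=\Os(1)$, and
\[
\E[LH_2(x_k)\mid(x_j)_{j\ne k}]=w_kw_k^\top,\qquad
\E[LH_4(x_k)\mid(x_j)_{j\ne k}]=-2w_k^{\otimes4}.
\]
Moreover, let $v$ be a vector field on the blocks $(x_{k-1},x_k)$ and let $\psi$
be a scalar function. Assume that both are polynomials of bounded degree in
these blocks, with coefficients that are bounded functions of the other blocks.
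If $\langle v,\nabla f_\star\rangle=\psi f_\star$, then
$\E[L\,\partial^*v]=\E\psi$.
\end{lemma}

Call a list of cores \emph{regular} if all its cores are onto with singular
values in $[1/\bar\kappa,\bar\kappa]$, where $\bar\kappa=100n\kappa^2$. On
typical inputs, a regular train is only polynomially sensitive to its cores.

\begin{lemma}[Stability of the states]\label{lem:stab}
If $F$ is regular, then $\PP(\Gamma_F>R)\le d^2\bar\kappa\sqrt n/R$ for all
$R>0$. Let $\Delta$ be a real or complex perturbation with
$\max_k\|\Delta_k\|_\fro\le\delta\le1/2$, and let $\ell_j'$ be the states of
$F+\Delta$. Then
\[
\|\ell_j'-\ell_j\|\le2d\delta\,\Gamma_F\,\|\ell_j\|
\qquad\text{whenever }d\delta\,\Gamma_F\le1 .
\]
For real $\Delta$, the directions satisfy
$\E\|a_j'-a_j\|=\Os(\delta\log(1/\delta))$.
\end{lemma}

\subsection{Proof outline for the sweep}

In the next three lemmas we assume that $2\le k\le d$, that the sweep is
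accurate up to $k-1$, and that each batch average used so far at position $k$ is
within $\zeta$ of its mean in Frobenius norm. Left directions $a_j$ with $j<k$
refer to the cores $\cA_j^\circ$. By (H3) and Lemma~\ref{lem:stab},
\begin{equation}\label{eq:state}
\E\|\widehat a_j-a_j\|=\Os(\Lambda^{-6}\log\Lambda)\le\sqrt\zeta,\qquad j<k .
\end{equation}
The spectral step inherits this error and returns a rough right inverse of the
next core.

\begin{lemma}[Spectral estimate]\label{lem:spec}
There is an invertible $G$ with $\cond(G)\le2\kappa$ such that
$\cB=G_{k-1}^{-1}\cA_{\star,k}G$ has singular values in
$[1/\kappa,6\sqrt r\kappa^2]$, and
\[
\cB\,\Xi=\cI+\Os(\sqrt\zeta),\qquad \cB\circ(I-V_kV_k^\top)=\Os(\zeta).
\]
\end{lemma}

The shape step squares the error in all directions except those of the gauge.

\begin{lemma}[Shape step]\label{lem:shape}
There are a matrix $G_k$ satisfying (H1) and a traceless $D=\Os(\sqrt\zeta)$
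such that $\tA=(I+D)\cA_k^\circ+\Os(\zeta)$.
\end{lemma}

The alignment step removes $D$. It uses the inexact states, but only inside the
matrix $K$, and \eqref{eq:sym} holds for every $K$.

\begin{lemma}[Alignment step]\label{lem:align}
The system \eqref{eq:align} has a unique solution, and
$\widehat D=D+\Os(\Lambda\zeta)$.
\end{lemma}

We can now close the induction. By Lemmas~\ref{lem:shape} and~\ref{lem:align},
\[
\hA_k=T_k\cA_k^\circ+\Os(\zeta),\qquad
T_k=(I-\widehat D)(I+D)=I+\Os(\Lambda\zeta).
\]
The hidden exponents do not depend on $k$ or $C_0$, and only finitely many of
them occur. For $C_0$ large, $\Lambda$ exceeds every hidden factor, so (H2) and
(H3) hold at $k$. The base case $k=1$ is checked in Appendix~\ref{app:spec}.

It remains to control the batch averages. Each averages an array $L\varphi(x)$
or $\varphi(x)$, where $\varphi$ is fixed by earlier batches. As long as the
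earlier steps have succeeded, $\E\|\varphi\|_\fro^4=\Os(1)$. By
Lemma~\ref{lem:mom} and Chebyshev's inequality, the average misses its mean by
more than $\zeta$ with probability $\Os(1/(m_0\zeta^2))=\Os(1/\Lambda)$. There
are at most $5d$ batches. Hence the sweep is accurate up to $d$ with probability
$1-\Os(1/\Lambda)$.

\subsection{Proof outline for the refinement (Theorem~\ref{thm:main})}

The loss is constant along gauge transforms, whose tangent space at $F$ is
\[
\cT_F=\big\{(\cA_kQ_k-Q_{k-1}\cA_k)_{k\le d}:\
Q_1,\dots,Q_{d-1}\in\R^{r\times r},\ Q_0=Q_d=0\big\}.
\]
Every other direction causes a visible relative change of the label. This
statement takes the place of restricted isometry.

\begin{lemma}[Small-ball bound]\label{lem:ball}
Let $F$ be regular, and let $\Delta\perp\cT_F$ with $\|\Delta\|_\fro=1$. Put
$g_\Delta=f_F^{-1}\frac{d}{ds}f_{F+s\Delta}\big|_{s=0}$. Then
$\PP(|g_\Delta|\ge1/B)\ge1/B$ for some $B=\Os(1)$ that does not depend on $F$ or
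$\Delta$.
\end{lemma}

\begin{lemma}[Local refinement]\label{lem:local}
Call a list $F$ \emph{exact} if $\widehat c f_F=f_\star$. Suppose that some
exact list lies within $\Lambda^{-5}$ of $F_0$, and that all lists within
$\Lambda^{-4}$ of $F_0$ are regular. Then, with probability
$1-\Os(1/\Lambda)$, there are regular exact lists $F_t^\circ$ with
$\|F_t-F_t^\circ\|_\fro\le\Lambda^{-3-2^{t+1}}$ for all $t\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the sweep is accurate up to $d$. Let $F^\circ=(\cA_k^\circ)_k$, and
write $f_\star=cf_{F^\circ}$. With probability $1-\Os(\Lambda^{-1/2})$, the
example used for the scale has $\Gamma_{F^\circ}(x)\le\sqrt\Lambda$. In that
case Lemma~\ref{lem:stab} and (H3) give
\[
c/\widehat c=f_{F_0}(x)/f_{F^\circ}(x)=1+\Os(\Lambda^{-11/2}).
\]
Multiplying the last core of $F^\circ$ by $c/\widehat c$ gives an exact list
within $\Lambda^{-5}$ of $F_0$. By (H1), all lists within $\Lambda^{-4}$ of
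$F_0$ are regular. So Lemma~\ref{lem:local} applies.

Let $\cA_k$ and $\cA_k'$ be the cores of $F_t^\circ$ and $F_t$, respectively.
Since $\cA_k$ is onto, we have $\cA_k'=\cA_k\circ(I+M_k)$ with
$M_k=\cA_k^\dagger(\cA_k'-\cA_k)$. Thus $\cX_t$ is the image of $\cX_\star$
under $\bigotimes_k(I+M_k)^\top$, and
\[
\frac{\|\cX_t-\cX_\star\|_\fro}{\|\cX_\star\|_\fro}
\le\prod_k(1+\|M_k\|)-1=\Os(\Lambda^{-3-2^{t+1}})\le2^{-2^t}.
\]
The total failure probability is $\Os(\Lambda^{-1/2})\le(nd)^{-10}$. The
algorithm draws $O(dm_0)$ examples, and every step is linear algebra on arrays
of polynomial size.
\end{proof}

\section{Discussions}

Nondegenerate tensor trains can be recovered from random Gaussian examples at a
cost polynomial in their order. The result has several limits, each of which
suggests a further problem.
\begin{itemize}
\item \emph{Small local dimension.} A core can be onto only if $n\ge r^2$.
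Merging neighboring inputs raises the dimension, but it destroys Gaussianity,
and our proof does not cover this case.
\item \emph{Practical sample sizes.} Our exponents are far too large to predict
performance, and we report no experiments. It is open whether a nearly linear
number of examples in $dnr^2$ suffices for an efficient algorithm.
\item \emph{Noise.} The sweep reads only $|y|$. Its proof is unchanged if the
labels are multiplied by independent noise $\xi$ with $\E\log^4|\xi|\le1$, since
every function paired with $L$ has mean zero. It then recovers $\cX_\star$ up to
a scalar with inverse-polynomial error. We do not treat additive noise, and the
refinement assumes exact labels.
\item \emph{Other networks.} Identity \eqref{eq:sym} needs an input at both ends
of every bond. Trees whose internal nodes have no inputs call for another idea.
\end{itemize}

\appendix
\section{Preliminaries}

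\subsection{Two tools for lower bounds}

All the Gram matrices in the algorithm are bounded below in the same way. The
first lemma passes from an expectation over the states to a supremum, and the
second evaluates that supremum.

\begin{lemma}\label{lem:spread}
Let $F$ be regular and let $0\le i<j\le d+1$. Let $P(a,b)$ be a vector-valued
polynomial that is homogeneous of degree at most three in each of its two
arguments. Then
\[
\sup_{\|a\|=\|b\|=1}\|P(a,b)\|^2=\Os\big(\E\|P(a_i,b_j)\|^2\big).
\]
For $i\ge1$, the same holds with $A_i^\top a_{i-1}$ in place of $a_i$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $(u,u')$ and $(z,z')$ range over orthonormal pairs in $\R^r$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $|u'^\top Mu|\le\delta$ for all pairs, then the traceless part of $M$
is $\Os(\delta)$.
\item If a linear map $\cE$ on $\R^{r\times r}$ has
$|u'^\top\cE(uz^\top)z'|\le\delta$ for all pairs, then its component in $\fN$ is
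$\Os(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Condition on $x_1,\dots,x_{i-1}$. The vector $g=A_i^\top a_{i-1}$ is centered
Gaussian, and its variance in a unit direction $\theta$ is
$\|\cA_i^*(a_{i-1}\theta^\top)\|^2$. So its covariance $\Sigma$ has eigenvalues
in $[\bar\kappa^{-2},\bar\kappa^2]$. Also,
$a_i=\Sigma^{1/2}\theta/\|\Sigma^{1/2}\theta\|$ with $\theta$ uniform on the
sphere.

The homogeneous polynomials of degree $s$ form a rotation-invariant space of
dimension at most $r^s$. On the sphere, the reproducing kernel of this space has
constant diagonal, equal to the dimension. Hence
$\sup_\theta\|P_1(\theta)\|^2\le r^s\,\E\|P_1(\theta)\|^2$ for every homogeneous
vector polynomial $P_1$ of degree $s$. Applying this to $P_1\circ\Sigma^{1/2}$
gives
\[
\E\|P_1(a_i)\|^2\ge\bar\kappa^{-2s}\,\E\|P_1(\Sigma^{1/2}\theta)\|^2
\ge\bar\kappa^{-4s}r^{-s}\sup_{\|a\|=1}\|P_1(a)\|^2 .
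\]
The bound also holds for $g$, because
$\E\|P_1(g)\|^2\ge\E\|P_1(\Sigma^{1/2}\theta)\|^2$. It is trivial for $i=0$, and
the same argument applies to $b_j$. Since $a_i$ and $b_j$ are independent, we
may apply it to one argument at a time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
The traceless matrices are spanned by $e_ie_j^\top$ for $i\ne j$, together with
\[
e_ie_i^\top-e_re_r^\top=(e_i+e_r)(e_i-e_r)^\top+e_ie_r^\top-e_re_i^\top,
\qquad i<r .
\]
So a traceless matrix of unit Frobenius norm is a combination of matrices
$u'u^\top$ whose coefficients have absolute sum $O(r^2)$. Since
$\langle M,u'u^\top\rangle=u'^\top Mu$, this proves (i).

For (ii), identify the map $X\mapsto PXQ^\top$ with $P\otimes Q$. Then
$u'^\top\cE(uz^\top)z'=\langle\cE,u'u^\top\otimes z'z^\top\rangle$. Expanding
both factors gives $\langle\cE,P\otimes Q\rangle=O(r^4\delta)$ for all traceless
$P,Q$ of unit Frobenius norm. Such products contain an orthonormal basis of
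$\fN$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mom}}

Use the representation of Definition~\ref{def:kappa}. Up to an additive
constant, which cancels in $L$,
\[
\log|y|=\sum_k\log\|A_k^\top a_{k-1}\| .
\]
Each vector on the right is conditionally Gaussian, with covariance between $I$
and $\kappa^2I$. The logarithm of its norm has fourth moment $\Os(1)$, and
Minkowski's inequality gives $\E L^4=\Os(1)$.

Given the other blocks, $\log|y|$ is a constant plus
$\log|\langle w_k,x_k\rangle|$. For a unit vector $w$ and a standard Gaussian
$g$, we have
$\E[\phi(\langle w,x\rangle)H_j(x)]=\E[\phi(g)\mathrm{He}_j(g)]\,w^{\otimes j}$,
where $\mathrm{He}_j$ is the monic Hermite polynomial. The heat equation gives
\[
\E[\log|g|\,\mathrm{He}_{2j}(g)]
=2^j\frac{d^j}{dt^j}\E\log|\sqrt t\,g|\,\Big|_{t=1}
=2^{j-1}\frac{d^j}{dt^j}\log t\,\Big|_{t=1}.
\]
This equals $1$ for $j=1$ and $-2$ for $j=2$. The independent term $\log|y'|$
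contributes nothing, because Hermite tensors have mean zero.

For the last claim, integrate by parts in $(x_{k-1},x_k)$. This gives
$\E\,\partial^*v=0$ and, for $0<s\le1$,
\[
\E\big[\tfrac12\log(y^2+s)\,\partial^*v\big]=\E\big[\psi\,y^2/(y^2+s)\big].
\]
We have $y\ne0$ almost surely and $|\frac12\log(y^2+s)|\le|\log|y||+1$. Letting
$s\to0$ by dominated convergence finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Fix $i\le j$, and let $\theta$ be a top left singular vector of
$A_{i+1}\cdots A_j$. Then
\[
\|\ell_j\|\ge\|\ell_{i-1}\|\,
\big|\langle\cA_i^*(a_{i-1}\theta^\top),x_i\rangle\big|\,\|A_{i+1}\cdots A_j\| .
\]
The vector $\cA_i^*(a_{i-1}\theta^\top)$ is independent of $x_i$ and has norm at
least $1/\bar\kappa$. A coordinate of a uniform unit vector in $\R^n$ lies in
$[-t,t]$ with probability at most $t\sqrt n$. Hence the $(i,j)$ ratio in
\eqref{eq:Gamma} exceeds $R$ with probability at most $\bar\kappa\sqrt n/R$. A
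union bound proves the first claim.

Next, put $\epsilon_j=\|\ell_j'-\ell_j\|/\|\ell_j\|$. The telescoping identity
\[
(\ell_j'-\ell_j)^\top
=\sum_{i\le j}\ell_{i-1}'^{\top}\Delta_i(x_i)A_{i+1}\cdots A_j
\]
gives $\epsilon_j\le\delta\Gamma_F\sum_{i\le j}(1+\epsilon_{i-1})$. By
induction, $1+\epsilon_j\le(1+\delta\Gamma_F)^j$, which yields the second claim.

Finally, $\|a_j'-a_j\|\le2\min(1,\epsilon_j)\le4\min(1,d\delta\Gamma_F)$.
Integrating the tail bound for $\Gamma_F$ gives the third claim. \qed

\section{Proof for the Sweep}

Write $w=w_k$ and $V=V_k$. By the conditioning bounds on the gauge matrices,
each representation used below becomes regular once the cores not yet fixed are
rescaled. Such a rescaling changes no direction $a_j$ or $b_j$. In a regular
representation, the factor $\omega$ in \eqref{eq:w} lies in
$[1/\bar\kappa,\bar\kappa]$.

\subsection{Proof of the spectral estimate (Lemma~\ref{lem:spec})}
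\label{app:spec}

\paragraph{Step 1: the subspace and the base case.} This step applies to every
$k\ge1$. By Lemma~\ref{lem:mom}, the matrix in step (a) has mean $\E ww^\top$.
Its range lies in the row space of $\cA_{\star,k}$. In the representation of
Definition~\ref{def:kappa}, a unit vector $\theta$ of this row space satisfies
\[
\langle w,\theta\rangle=\omega\,a_{k-1}^\top\cA_{\star,k}(\theta)b_{k+1},
\qquad\|\cA_{\star,k}(\theta)\|_\fro\ge1 .
\]
Lemma~\ref{lem:spread} gives $\E\langle w,\theta\rangle^2\ge1/\Os(1)$. By the
Davis--Kahan theorem, $V$ is within $\Os(\zeta)$ of an orthonormal basis
$V^\circ$ of the row space. Consequently,
\begin{equation}\label{eq:subspace}
\cA_{\star,k}\circ(I-VV^\top)=\Os(\zeta),\qquad
\text{and $\cA_{\star,k}\circ V$ has singular values in $[1/2,\kappa]$.}
\end{equation}

For $k=1$, write $\cA_{\star,1}(x_1)=x_1^\top V^\circ M$, where
$\cond(M)\le\kappa$. Taking $G_1=M^{-1}$ gives
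$\cA_1^\circ(x_1)=x_1^\top V^\circ$. So the sweep is accurate up to $1$.

\paragraph{Step 2: the ideal quadratic form.} Now let $k\ge2$ and $a=a_{k-1}$.
By Lemma~\ref{lem:mom} and \eqref{eq:state}, the form $\widehat q$ is within
$3\sqrt\zeta$, in operator norm, of
\[
q(Z)=\E\|(I-aa^\top)Z^\top V^\top w\|^2 .
\]
Use the representation whose first $k-1$ cores are the $\cA_j^\circ$ and whose
$k$th core is $\cB_0=\|G_{k-1}\|_\fro\,G_{k-1}^{-1}\cA_{\star,k}$. Let
$b=b_{k+1}$. Then
\[
Z^\top V^\top w=\omega\,\Theta(ab^\top),\qquad
\Theta=Z^\top(\cB_0\circ V)^* .
\]
By \eqref{eq:subspace}, the correspondence $Z\mapsto\Theta$ is a linear
bijection onto the linear maps $\R^{r\times r_k}\to\R^r$. Both it and its
inverse have norm $\Os(1)$.

If $\Theta(X)=Xc$ for some $c\in\R^{r_k}$, then $q(Z)=0$. Conversely, apply
Lemma~\ref{lem:spread} to $(\|a\|^2I-aa^\top)\Theta(ab^\top)$, and then apply
Lemma~\ref{lem:rigid}(i) to each map $u\mapsto\Theta(ue_j^\top)$. This shows
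that $\Theta$ is within $\Os(\sqrt{q(Z)})$ of a map $X\mapsto Xc$. Therefore
$\ker q$ has dimension $r_k$, and the other eigenvalues of $q$ are at least
$1/\Os(1)$. Explicitly, the kernel consists of the matrices $Z(c)$ defined by
\begin{equation}\label{eq:Zc}
\cA_{\star,k}\big(VZ(c)e_i\big)=G_{k-1}e_ic^\top,\qquad i\le r .
\end{equation}

\paragraph{Step 3: the new gauge.} By the Davis--Kahan theorem, there is an
orthonormal basis $Z(c_1),\dots,Z(c_{r_k})$ of $\ker q$ with
$Z_j=Z(c_j)+\Os(\sqrt\zeta)$. Put $M=[c_1,\dots,c_{r_k}]$ and $G=M^{-\top}$. By
\eqref{eq:subspace} and \eqref{eq:Zc},
\[
\kappa^{-1}\|G_{k-1}\|_\fro\|c\|\le\|Z(c)\|_\fro\le2\|G_{k-1}\|_\fro\|c\| .
\]
Orthonormality gives $\|Z(Mt)\|_\fro=\|t\|$ for all $t$. So the singular values
of $G$ lie between $\|G_{k-1}\|_\fro/\kappa$ and $2\|G_{k-1}\|_\fro$. In
particular $\cond(G)\le2\kappa$, whatever the value of $\cond(G_{k-1})$.

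The bounds on the singular values of $\cB$ follow from
$\|G_{k-1}\|\le\|G_{k-1}\|_\fro$ and
$\|G_{k-1}^{-1}\|\,\|G_{k-1}\|_\fro\le3\sqrt r\kappa$. Moreover, \eqref{eq:Zc}
gives $\cB(VZ(c_j)e_i)=e_ie_j^\top$. Hence $\cB\,\Xi=\cI+\Os(\sqrt\zeta)$. The
last claim of the lemma follows from \eqref{eq:subspace}. \qed

\subsection{Proof of the shape step (Lemma~\ref{lem:shape})}

Write $\cB\,\Xi=\cI+\cE$. Split $\cE=\cE_\perp+\cE_\parallel$, where
$\cE_\perp\in\fN$ and $\cE_\parallel(X)=PX+XQ$ with $Q$ traceless. All of
$\cE_\perp$, $P$ and $Q$ are $\Os(\sqrt\zeta)$. We first prove that
\begin{equation}\label{eq:Ehat}
\widehat\cE=\cE_\perp+\Os(\zeta).
\end{equation}
For $k=d$ both maps are zero, so assume that $k<d$.

\paragraph{Step 1: the Gram matrix.} Use the representation with $k$th core
$\cB$, and let $a=a_{k-1}$ and $b=b_{k+1}$. By \eqref{eq:w},
\[
W=\Xi^*w=(\cI+\cE^*)W_0,\qquad W_0=\omega\,ab^\top .
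\]
By Lemma~\ref{lem:mom}, the mean $\Phi$ of $\widehat\Phi$ is the expectation of
\eqref{eq:quartic} over this $W$. For unit $a,b$ and any matrix $Y$,
\begin{equation}\label{eq:minors}
\|2\mu(ab^\top,Y)\|=\|(I-aa^\top)Y(I-bb^\top)\|_\fro .
\end{equation}
Indeed, both sides are invariant under rotations of the rows and of the columns,
and the identity is immediate for $a=b=e_1$.

The space $\fN$ is closed under adjoints. So Lemma~\ref{lem:spread},
\eqref{eq:minors} and Lemma~\ref{lem:rigid}(ii) give
\[
\E\|2\mu(W_0,\cE'^{*}W_0)\|^2\ge\|\cE'\|_\fro^2/\Os(1)
\qquad\text{for all }\cE'\in\fN .
\]
Replacing $W_0$ by $W$ changes this quadratic form by $\Os(\sqrt\zeta)$, and
sampling changes it by $\Os(\zeta)$. Hence
$(\nabla^2\widehat\Phi)^{-1}=\Os(1)$.

\paragraph{Step 2: the residual.} We have $\mu(W_0,W_0)=0$, and
\eqref{eq:minors} gives $\mu(W_0,\cE_\parallel^*W_0)=0$. Therefore, pointwise,
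\[
\mu(W,W)=2\mu(W_0,\cE_\perp^*W_0)+\Os(\zeta)=2\mu(W,\cE_\perp^*W)+\Os(\zeta).
\]
It follows that $\nabla\Phi(\cE_\perp)=\Os(\zeta)$, and the same holds for
$\nabla\widehat\Phi(\cE_\perp)$. Since $\widehat\Phi$ is quadratic,
\[
\widehat\cE-\cE_\perp=-(\nabla^2\widehat\Phi)^{-1}\nabla\widehat\Phi(\cE_\perp).
\]
This proves \eqref{eq:Ehat}.

\paragraph{Step 3: absorbing the rest into the gauge.} Let
$\Xi'=\Xi(\cI-\widehat\cE)$. By \eqref{eq:Ehat}, for $\|X\|_\fro\le1$,
\[
\cB\,\Xi'(X)=X+PX+XQ+\Os(\zeta)=(I+P)X(I+Q)+\Os(\zeta).
\]
Thus $\Xi'$ is injective and $\tA=\Xi'^\dagger=\Os(1)$. The range of $\Xi'$ lies
in that of $V$ and has the same dimension, so $\Xi'\tA=VV^\top$.
Lemma~\ref{lem:spec} now gives
\[
\cB=\cB\,\Xi'\tA+\Os(\zeta)=(I+P)\tA(I+Q)+\Os(\zeta).
\]
Write $(I+P)^{-1}=\lambda(I+D)$ with $D$ traceless. Both $\lambda-1$ and $D$ are
$\Os(\sqrt\zeta)$. With $G_k=\lambda G(I+Q)^{-1}$, we obtain
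$\tA=(I+D)\cA_k^\circ+\Os(\zeta)$. Finally, $G_k$ differs from $G$ by a factor
$I+\Os(\sqrt\zeta)$, so the bounds of Lemma~\ref{lem:spec} imply (H1). \qed

\subsection{Proof of the alignment step (Lemma~\ref{lem:align})}

Fix a traceless $S$ with $\|S\|_\fro=1$. Let $A_j=\cA_j^\circ(x_j)$ and
$p=A_{k-1}^\top a_{k-2}$. Both $K_S$ and $h$ are quartic in $p$, and $x_{k-1}$
is independent of $(\widehat a_{k-2},a_{k-2})$. So \eqref{eq:state} and (H3)
give
\begin{equation}\label{eq:instr}
\E\|K_S(\widehat p)-K_S(p)\|=\Os(\sqrt\zeta),\qquad
\E\|h_{\widehat p}-h_p\|=\Os(\sqrt\zeta).
\end{equation}

\paragraph{Step 1: removing the shape errors.} Let $T_{k-1}$ attain the distance
in (H2), and let $T=I+D$. In \eqref{eq:field}, keep $K=K_S(\widehat p)$ as it
is, but replace $\hA_{k-1}$ by $T_{k-1}\cA_{k-1}^\circ$ and $\tA$ by
$T\cA_k^\circ$. The pseudoinverse is $\Os(1)$-Lipschitz near these cores. Hence
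the coefficients of the polynomial field change by $\Os(\Lambda\zeta)$. By the
Cauchy--Schwarz inequality, so does $\E[L\,\partial^*v_S]$.

By \eqref{eq:equiv}, the new field does not involve $T_{k-1}$. It equals
\[
\Big(\cA_{k-1}^{\circ\dagger}(A_{k-1}K),\,-\cA_k^{\circ\dagger}(KA_k)\Big)
+\Big(0,\;\cA_k^{\circ\dagger}\big((K-T^{-1}KT)A_k\big)\Big).
\]
By \eqref{eq:sym} and Lemma~\ref{lem:mom}, the first summand contributes exactly
zero, whatever the error in $\widehat p$.

\paragraph{Step 2: evaluating the second summand.} Suppose that $M$ depends only
on $x_1,\dots,x_{k-1}$. For the field $v=(0,Mx_k)$ we have
$\partial^*v=\langle M,H_2(x_k)\rangle$, so Lemma~\ref{lem:mom} gives
\[
|\E[L\,\partial^*v]|=|\E\,w^\top Mw|\le\E\|M\| .
\]
Now $K-T^{-1}KT=DK-KD+O(\|D\|^2\|K\|)$, and $D=\Os(\sqrt\zeta)$. Together with
\eqref{eq:instr}, this lets us replace the second summand, at a cost
$\Os(\zeta)$, by
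\[
v'=\Big(0,\;\cA_k^{\circ\dagger}\big((DK_S(p)-K_S(p)D)A_k\big)\Big).
\]
Given the other blocks, $f_\star$ is a constant multiple of
$p^\top A_kb_{k+1}$. By \eqref{eq:K},
\[
p^\top\big(DK_S(p)-K_S(p)D\big)=h_p(D,S)\,p^\top .
\]
Hence $\langle v',\nabla f_\star\rangle=h_p(D,S)f_\star$, and
Lemma~\ref{lem:mom} yields
\begin{equation}\label{eq:rhs}
\Eh[L\,\partial^*v_S]=\E h_p(D,S)+\Os(\Lambda\zeta).
\end{equation}

\paragraph{Step 3: inverting the Gram matrix.} The quantity $h_p(S,S)$ is the
squared norm of $p\wedge S^\top p$, which is a quadratic polynomial in $p$. At a
unit vector $u$, it equals $\|(I-uu^\top)S^\top u\|^2$. Lemmas~\ref{lem:spread}
and~\ref{lem:rigid}(i) give $\E h_p(S,S)\ge1/\Os(1)$.

By \eqref{eq:instr}, $\Eh h_{\widehat p}=\E h_p+\Os(\sqrt\zeta)$. So this form
has an inverse of norm $\Os(1)$ on the traceless matrices. Combining
\eqref{eq:align} with \eqref{eq:rhs}, we obtain
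\[
\Eh h_{\widehat p}(\widehat D-D,S)
=\Os(\Lambda\zeta)+\Os(\sqrt\zeta\,\|D\|)=\Os(\Lambda\zeta).
\]
This holds for every unit traceless $S$, which proves the lemma. \qed

\section{Proof for the Refinement}

We record two facts about a regular list $F$. First, taking $j=d$ in
\eqref{eq:Gamma} gives
\begin{equation}\label{eq:gbound}
|g_\Delta|\le\Gamma_F\sum_k\|\Delta_k\|_\fro\qquad\text{for every }\Delta .
\end{equation}
Second, the parameters of a gauge direction are controlled by its norm:
\begin{equation}\label{eq:gauge}
\Delta=(\cA_kQ_k-Q_{k-1}\cA_k)_k\in\cT_F\quad\Longrightarrow\quad
\max_k\|Q_k\|=\Os(\|\Delta\|_\fro).
\end{equation}
Indeed, $\Delta_1=\cA_1Q_1$ bounds $Q_1$. For $1<k<d$, evaluating $\Delta_k$ at
$\cA_k^\dagger(I)$ gives $Q_k-Q_{k-1}$, and we sum these differences. In
particular, $\dim\cT_F=(d-1)r^2$.

\subsection{Proof of the small-ball bound (Lemma~\ref{lem:ball})}

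For $k<d$ and $\xi,\xi'\in\R^n$, let
\[
M_k(\xi,\xi')=\Delta_k(\xi)\cA_{k+1}(\xi')+\cA_k(\xi)\Delta_{k+1}(\xi').
\]
Let $\eta$ be the maximum of $\|M_k(\xi,\xi')\|$ over all $k$ and all $\xi,\xi'$
in the unit ball with $\cA_k(\xi)\cA_{k+1}(\xi')=0$.

\paragraph{Step 1: $\Delta$ is within $\Os(\eta)$ of a gauge direction plus a
rescaling.} Take $\xi\in\ker\cA_k$ with $\xi'$ arbitrary, and then
$\xi'\in\ker\cA_{k+1}$ with $\xi$ arbitrary. Since the cores are onto, every
$\Delta_k$ is $\Os(\eta)$ on $\ker\cA_k$. Thus
$\Delta_k=\cE_k\cA_k+\Os(\eta)$, where $\cE_k=\Delta_k\cA_k^\dagger$.

Next, take unit vectors $u,\theta$ and an orthonormal pair $(z,z')$. Put
$\xi=\cA_k^\dagger(uz^\top)$ and $\xi'=\cA_{k+1}^\dagger(z'\theta^\top)$. The
corresponding product is zero, so
\begin{equation}\label{eq:zero}
\cE_k(uz^\top)z'\theta^\top+uz^\top\cE_{k+1}(z'\theta^\top)=\Os(\eta).
\end{equation}
For $1<k<d$, multiply on the left by $u'^\top$, where $u'\perp u$ is a unit
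vector. This gives $u'^\top\cE_k(uz^\top)z'=\Os(\eta)$. By
Lemma~\ref{lem:rigid}(ii), $\cE_k$ is within $\Os(\eta)$ of a map
$X\mapsto P_kX+XQ_k$. For $k=1$ and $k=d$, the map $\cE_k$ has this form
exactly, with $P_1=0$ and $Q_d=0$.

Substituting these forms into \eqref{eq:zero} gives
$z^\top(Q_k+P_{k+1})z'=\Os(\eta)$. By Lemma~\ref{lem:rigid}(i),
$Q_k+P_{k+1}=\lambda_kI+\Os(\eta)$ for some scalar $\lambda_k$. With
$\lambda_0=0$, we conclude that
\[
\Delta_k=\cA_kQ_k-Q_{k-1}\cA_k+\lambda_{k-1}\cA_k+\Os(\eta).
\]
A gauge direction with scalar parameters moves all the rescalings to the last
core. Hence, with $\lambda=\sum_k\lambda_k$,
\[
\Delta\in\cT_F+(0,\dots,0,\lambda\cA_d)+\Os(\eta).
\]
Recall that $\Delta$ is a unit vector orthogonal to $\cT_F$, and that $g$
vanishes on $\cT_F$. Using \eqref{eq:gbound}, we get
\begin{equation}\label{eq:dich}
1=\Os(|\lambda|+\eta),\qquad g_\Delta=\lambda+\Os(\eta\,\Gamma_F).
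\end{equation}

\paragraph{Step 2: the rescaling dominates.} By Lemma~\ref{lem:stab}, there is
$B_1=\Os(1)$, with $B_1\ge1$, such that $|g_\Delta-\lambda|\le B_1\eta$ with
probability at least $1/2$. Suppose that $|\lambda|\ge2B_1\eta$. Then
\eqref{eq:dich} gives $|\lambda|\ge1/\Os(1)$, and $|g_\Delta|\ge|\lambda|/2$
with probability at least $1/2$.

\paragraph{Step 3: one bond dominates.} Otherwise, \eqref{eq:dich} gives
$\eta\ge1/\Os(1)$. Let $M=M_k(\xi,\xi')$ attain $\eta$. Condition on all blocks
except $x_k$ and $x_{k+1}$, and write $a=a_{k-1}$ and $b=b_{k+2}$. Then
\[
\beta(x_k,x_{k+1}):=g_\Delta\cdot a^\top A_kA_{k+1}b
=\frac{\sum_j\ell_{j-1}^\top\Delta_j(x_j)\rho_{j+1}}
{\|\ell_{k-1}\|\,\|\rho_{k+2}\|}
\]
is a bilinear form. Every term with $j\notin\{k,k+1\}$ contains the factor
$A_kA_{k+1}$, so it vanishes at $(\xi,\xi')$. Thus $\beta(\xi,\xi')=a^\top Mb$,
and the conditional second moment of $\beta$ is at least $(a^\top Mb)^2$.

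A Gaussian bilinear form satisfies $\E\beta^4\le9(\E\beta^2)^2$. By the
Paley--Zygmund inequality, $|\beta|\ge|a^\top Mb|/2$ with conditional
probability at least $1/16$. By Markov's inequality,
$a^\top A_kA_{k+1}b=\Os(1)$ with conditional probability at least $31/32$. Hence
$|g_\Delta|\ge|a^\top Mb|/\Os(1)$ with conditional probability at least $1/32$.

Finally, $(a^\top Mb)^2$ is at most $\eta^2$, and by Lemma~\ref{lem:spread} its
mean is at least $\eta^2/\Os(1)$. It therefore exceeds half of its mean with
probability at least $1/\Os(1)$. This completes the proof. \qed

\subsection{Proof of local convergence (Lemma~\ref{lem:local})}

\paragraph{Step 1: the Jacobian at the start.} The list $F_0$ is independent of
the last batch. With $g_\Delta$ taken at $F_0$, the quantity $\|J_0\Delta\|^2$
is the batch average of $\mathbf 1\{\Gamma_{F_0}\le\Lambda\}g_\Delta^2$.
Lemma~\ref{lem:stab} gives $\PP(\Gamma_{F_0}>\Lambda)\le1/(2B)$. By
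Lemma~\ref{lem:ball}, the mean is therefore at least $1/(2B^3)$ for every unit
$\Delta\perp\cT_{F_0}$.

By \eqref{eq:gbound}, $J_0^\top J_0$ is an average of independent matrices of
Frobenius norm at most $d\Lambda^2$. Chebyshev's inequality places it within
$1/\Lambda$ of its mean with probability at least $1-d^2\Lambda^6/m_0$. On this
event, all but $(d-1)r^2$ eigenvalues of $J_0^\top J_0$ are at least
$1/(4B^3)$. The rest of the argument is deterministic.

\paragraph{Step 2: nearby Jacobians.} Consider a retained example. For every
complex $\Delta$ with $\|\Delta\|_\fro\le1/(d\Lambda)$, Lemma~\ref{lem:stab}
gives $|f_{F_0+\Delta}/f_{F_0}|\le3$. By Cauchy's estimates, the second
derivative of $\cR$ is $\Os(\Lambda^2)$ on the ball
$\|F-F_0\|_\fro\le\Lambda^{-4}$. On this ball, the Jacobian $J(F)$ is therefore
within $\Os(\Lambda^{-2})$ of $J_0$.

The map $J(F)$ vanishes on $\cT_F$, which has dimension $(d-1)r^2$. Weyl's
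inequality now shows that
\[
\ker J(F)=\cT_F,\qquad J(F)^\dagger=\Os(1).
\]

\paragraph{Step 3: one iteration.} Let $F_t^\circ$ be exact, and assume that
$F_t$ and $F_t^\circ$ both lie in the ball. Put $\Delta=F_t-F_t^\circ$ and
$\delta_t=\|\Delta\|_\fro$, and assume that $\delta_t\le\Lambda^{-5}$. Since
$\cR(F_t^\circ)=0$, we have $\cR(F_t)=J_t\Delta+\Os(\Lambda^2\delta_t^2)$. The
update is $F_{t+1}=F_t-J_t^\dagger\cR(F_t)$, so
\[
F_{t+1}=F_t^\circ+(I-J_t^\dagger J_t)\Delta+\Os(\Lambda^2\delta_t^2).
\]
The middle term lies in $\cT_{F_t}$. By \eqref{eq:gauge}, its parameters $Q_k$
are $\Os(\delta_t)$.

Let $F_{t+1}^\circ$ be the gauge transform of $F_t^\circ$ by the matrices
$I+Q_k$. It is exact, because $Q_d=0$. It agrees with the sum of the first two
terms above up to $\Os(\delta_t^2)$. Therefore
\[
\delta_{t+1}=\Os(\Lambda^2\delta_t^2)\le\Lambda^3\delta_t^2,\qquad
\|F_{t+1}-F_t\|_\fro\le2\delta_t .
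\]
Starting from $\delta_0\le\Lambda^{-5}$, we get
$\delta_t\le\Lambda^{-3-2^{t+1}}$. The steps have total length at most
$4\Lambda^{-5}$. So all $F_t$ and $F_t^\circ$ stay in the ball, and the
induction continues. \qed

\section{Proofs for Smoothed and Degenerate Cores}

\subsection{Proof of Corollary~\ref{cor:smooth}}

We use the following theorem of \cite{SST06}. Let $M$ be a fixed $s\times s$
matrix plus independent $\mathcal N(0,\sigma^2)$ entries. Then
$\PP(\|M^{-1}\|\ge t)\le2.35\sqrt s/(t\sigma)$ for all $t>0$.

The smallest singular value of a core is at least that of its leading square
submatrix, whose size is at most $r^2$. Also, by Markov's inequality, the noise
added to a core has Frobenius norm above $t$ with probability at most $n^2/t^2$.
Take $t=(nd)^{12}/\sigma$ and apply a union bound over the cores. With
probability at least $1-(nd)^{-10}$, all their singular values lie in
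$[1/t,1+t]$. Theorem~\ref{thm:main} then applies with $\kappa=t(1+t)$. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}

Write the first two coordinates of $x_k$ in polar form $(t_k,\theta_k)$, and let
$R=\prod_kt_k$. For $s\in\{\pm1\}^d$ and an angle $\phi$, define
\[
f_{s,\phi}(x)=R\cos(\phi+\langle s,\theta\rangle).
\]
The matrix given by $t_k$ times the rotation through $s_k\theta_k$ is linear in
$x_k$. So $f_{s,\phi}$ is a tensor train of rank two, although its interior
cores are not onto. All these tensors have the same norm, and two of them are
orthogonal whenever $s'\ne\pm s$.

Draw $(s,\phi)$ uniformly. For a query $q$, let
$\chi(\theta,\alpha)=\E[q(x,R\cos\alpha)\mid\theta]$. This function on the torus
is bounded by one, and we write $\widehat\chi$ for its Fourier coefficients. The
true value of the query is
$\E_\theta\,\chi(\theta,\phi+\langle s,\theta\rangle)$. As a function of $\phi$,
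it has $j$th Fourier coefficient $\widehat\chi(-js,j)$. For $j\ne0$, distinct
pairs $(s,j)$ give distinct frequencies. Parseval's identity therefore yields
\[
\E_{s,\phi}\big(\E_x\,q(x,f_{s,\phi}(x))-\widehat\chi(0,0)\big)^2
=2^{-d}\sum_s\sum_{j\ne0}|\widehat\chi(-js,j)|^2\le2^{-d}.
\]

Let the oracle answer $\widehat\chi(0,0)$ whenever this answer is valid.
Consider the run in which every query receives that answer. This run is
independent of $(s,\phi)$. By Chebyshev's inequality and a union bound, it
coincides with the real run except with probability $N2^{-d}/\tau^2$. By
orthogonality, its output has relative error at most $1/2$ for at most two
values of $s$. Hence
\[
\tfrac23\le N2^{-d}/\tau^2+2^{1-d}.
\]
Since $d\ge3$, this gives $N/\tau^2\ge2^d/3$. \qed

\end{document}
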